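# Inapproximability of Least Squares Non-Negative Matrix Factorization and its Sparse Overcomplete Variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the energy of a non-negative matrix can be explained by an efficiently computed non-negative matrix factorization (NMF). Let $N$ be the number of entries of the matrix and let $\Gamma=2^{(\log N)^{1-\delta}}$, for any fixed $\delta\in(0,1)$. We show that it is NP-hard, under quasi-polynomial time reductions, to distinguish two cases. In the first, $n$ atoms explain all but a $1/\Gamma$ fraction of the energy. In the second, even $\Gamma n$ atoms explain at most a $1/\Gamma$ fraction. We then extend this gap to sparse NMF with an overcomplete dictionary, where it persists if the dictionary size and the sparsity level are both relaxed by the factor $\Gamma$. The only complexity-theoretic input is the PCP theorem.

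## 1. Introduction

Given data $X\in\mathbb R_+^{d\times m}$, the NMF problem is

$$\min_{W\in\mathbb R_+^{d\times n},\;H\in\mathbb R_+^{n\times m}}\ \|X-WH\|_F^2. \tag{1}$$

The columns of $W$ are called atoms. When $n\gg d$, the dictionary is overcomplete, and each column of $H$ is restricted to at most $k$ non-zero entries. This gives sparse NMF (S-NMF):

$$\min_{W,H\ge0,\ \|H\|_0\le k}\ \|X-WH\|_F^2. \tag{2}$$

The variant in which the atoms must also be sparse is called S-NMF-W.

These problems are usually attacked by local methods, such as the multiplicative updates of Lee and Seung [2]. Fedorov et al. [1] derive a large family of such updates for S-NMF and S-NMF-W from scale mixture priors, and study their monotonicity and stationary points. Guarantees of this kind leave open how the computed fit compares with the best one. If some factorization explains 99% of the energy of $X$, can an efficient algorithm explain 90%, or even 1%, given a few times more atoms? Without sign and sparsity constraints, the singular value decomposition finds the optimum.

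Existing hardness results do not answer this question. Exact NMF is NP-hard [3] and, under the exponential time hypothesis, cannot be solved in time $(dm)^{o(n)}$ [4]. Problem (1) is strongly NP-hard already for $n=2$ [5], and dictionary learning is NP-hard as well [6, 7]. These results concern exact fits, or differences in error that may be a vanishing fraction of $\|X\|_F^2$.

Existing algorithms suggest that a constant additive error might be tractable. Sparse coding with a known non-negative dictionary can be solved to relative $\ell_1$ error $\epsilon$ with $O(k/\epsilon^3)$ atoms [8]. Dictionary learning with signed factors and bounded coefficients can be solved to additive error $\epsilon\|X\|_F^2$ if $n$ and $k$ are inflated by $\mathrm{poly}(k/\epsilon)$ [9]. For (1), the approximation algorithm of [4] takes time exponential in a polynomial of $n$.

The purpose of this work is to show that the answer is negative, even when 99% and 1% are replaced by numbers tending rapidly to 1 and 0. To the best of our knowledge, hardness of (1) was not previously known for any constant additive error.

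The difficulty is that an optimization problem over a *single* hidden vector must be converted into a matrix which is *entirely* built from many such vectors. Several tools come from earlier work:

- Lower bounds through a non-negative nuclear norm and its dual are due to Fawzi and Parrilo [10].
- Forcing a non-negative vector to encode an assignment is in the spirit of [11, 12].
- Hiding a satisfying assignment from local views comes from zero-knowledge proofs [13].
- Our product lemma resembles the analysis of parallel repetition in [14].
- We use the polynomial designs of Nisan and Wigderson [15], and Maurey's sampling argument.

The main new device is a system of *tags*. Tags move a constant share of the energy onto a prescribed sparse set of blocks, without making atoms confined to those blocks more economical.

### 1.1 Contributions of the Paper

- Problem (1) is shown to have a $1-1/\Gamma$ versus $1/\Gamma$ gap in explained energy, even if $\Gamma$ times more atoms are allowed (Theorem 1).
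- The same gap is established for S-NMF and S-NMF-W in the regime $k\ll d\ll n$ (Theorem 2).
- As a consequence, no quasi-polynomial time algorithm has a constant-factor guarantee for these problems, unless all of NP can be solved in quasi-polynomial time (Corollary 1).

### 1.2 Notation

We use $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The symbols $\otimes$ and $\odot$ denote the Kronecker and element-wise products, and $(\cdot)_+$ is the positive part. Let $\mathrm{err}(X,Y)=\|X-Y\|_F^2/\|X\|_F^2$. Minimizing over the scale of $Y\neq0$ gives

$$\mathrm{err}(X,Y)\ge 1-\frac{\langle X,Y\rangle^2}{\|X\|_F^2\|Y\|_F^2}. \tag{3}$$

Let $\nu(Y)$ be the infimum of $\sum_i\|f_i\|\|g_i\|$ over all decompositions $Y=\sum_if_ig_i^T$ with $f_i,g_i\ge0$. Non-negativity implies $\sum_i\|f_i\|^2\|g_i\|^2\le\|Y\|_F^2$. Hence, for a factorization with $n'$ atoms,

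$$\nu(WH)\le\sqrt{n'}\,\|WH\|_F. \tag{4}$$

A *unit mixture* is a matrix of the form $\mathbb E[fg^T]$, where $(f,g)$ is a random pair of non-negative unit vectors. Kronecker products of unit mixtures are unit mixtures.

## 2. Certificate Framework Specification

Let $M$ and $P$ be non-negative matrices of the same size. We call $(M,P)$ *$\lambda$-certified* if

$$f^TMg\le\lambda\|f\|\|g\|+f^TPg\qquad\text{for all } f,g\ge0. \tag{5}$$

Equivalently, $\|((M-P)g)_+\|\le\lambda\|g\|$ for all $g\ge0$. In our application, $P$ charges a rank-one term for the mass it places on zeros of $M$.

The product of two pairs is defined as $(M_1\otimes M_2,\ P_1\otimes M_2+M_1\otimes P_2)$.

**Lemma 1.** *The product of a $\lambda_1$-certified pair and a $\lambda_2$-certified pair is $\lambda_1\lambda_2$-certified.*

The bound (5) is useless once $f^TPg$ exceeds $f^TMg$. The next lemma remains useful far beyond that point.

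**Lemma 2.** *Let $(M,P)$ be $\lambda$-certified, with $\lambda>0$, and let $\Lambda\ge\max(\|M\|,\lambda)$. Let $(M_s,P_s)$ be its $s$-fold product, where $s\ge2$ is a power of two. For all $f,g\ge0$ with $f^TM_sg>0$,*

$$f^TM_sg\,\exp\!\Big(-6\ln(\Lambda/\lambda)\,\frac{f^TP_sg}{f^TM_sg}\Big)\le(17\lambda)^s\|f\|\|g\|.$$

If $B=\mathbb E[fg^T]$ is a unit mixture, its terms avoid the zeros of $B$ and satisfy $\mathbb E[f^TBg]=\|B\|_F^2$. A certificate with $\lambda$ well below $\|B\|_F^2$ therefore shows that $B$ is not a unit mixture. For powers of $B$, it shows much more.

**Proposition 1.** *Let $B,P\ge0$ have disjoint supports, with $0<b=\|B\|_F\le1$ and $\|P\|_F\le\Lambda b$ for some $\Lambda\ge1$. Suppose that $(B,P)$ is $(b^2/200)$-certified. Let $X=B^{\otimes s}$, where $s\ge2$ is a power of two, and let $L=12\ln(400\Lambda/b)$. Then every $Y\ge0$ satisfies*

$$\langle X,Y\rangle\le\|X\|_F\Big(e^{-s/(2L^2\Lambda^2)}\|Y\|_F+e^{-s/2}b^s\nu(Y)\Big).$$

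Lemmas 1 and 2 and Proposition 1 are proved in Appendix A.

## 3. Reduction Procedure

We now turn a 3SAT formula into a matrix $B$. It is a unit mixture if the formula is satisfiable, and it has a certificate otherwise. All instances are assumed to be sufficiently large.

### 3.1 Constraints with Known Local Views

A *check* $c$ is a set of Boolean variables together with a list $\Sigma_c$ of allowed assignments to them. Let $Q_c=|\Sigma_c|$.

**Lemma 3.** *There are a constant $\gamma_0>0$ and a polynomial time map from 3SAT formulas to systems of $V$ Boolean variables and a set $\mathcal C$ of $\Theta(V)$ checks, with the following properties. Each check has $O(1)$ variables and $Q_c\ge2$, and each variable is in $O(1)$ checks. Moreover:*

1. *If the formula is unsatisfiable, every assignment fails at least $\gamma_0|\mathcal C|$ checks.*
2. *If it is satisfiable, there is a random assignment $\sigma$ whose bits are uniform and pairwise independent. For each $c$, the restriction $\sigma|_c$ is uniform on $\Sigma_c$ and is independent of any single bit $\sigma_v$ with $v\notin c$.*

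*Proof.* See Appendix B. ∎

### 3.2 The Constraint Matrix

Columns $y$ are indexed by the literals $(v,j)$, where $j\in\{0,1\}$. Rows $x$ are indexed by the literals and by the pairs $(c,\alpha)$, where $\alpha\in\Sigma_c$. The first component of an index is its *question*. We write $u$ for the question of $x$ and $v$ for the question of $y$.

Let $\beta\in(0,1)$ be small. Set $\phi_u=\sqrt{(1-\beta)/V}$ if $u$ is a variable, and $\phi_u=\sqrt{\beta/|\mathcal C|}$ if $u$ is a check. Define

$$K(x,y)=\phi_u\,V^{-1/2}\,\Pr[\sigma\text{ agrees with both }x\text{ and }y].$$

These probabilities are determined by part 2 of Lemma 3, and we use the same values when the formula is unsatisfiable. Thus $K$ can be computed without knowing a satisfying assignment. In the satisfiable case, $K$ is a unit mixture.

The question pairs $(v,v)$, and $(c,v)$ with $v\in c$, are called *special*. They carry all the information about satisfiability, but only an $O(1/V)$ share of the energy of $K$. We wish to reweight them by

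$$\omega(v,v)=\frac V2,\qquad \omega(c,v)=\frac{V(Q_c-1)}{2|c|}\quad(v\in c),$$

with $\omega=1$ on all other pairs. Let $M(x,y)=2\omega(u,v)K(x,y)$. Let $P_0(x,y)=\phi_u\sqrt V$ if $x$ and $y$ give opposite values to a variable, and $P_0(x,y)=0$ otherwise.

**Lemma 4.** *We have $\langle K,M\rangle=1-O(1/V)$ and $\|M\|,\|P_0\|=O(1)$. If the formula is unsatisfiable and $\beta$ is below a suitable constant, then $(M,P_0)$ is $(1-\gamma_0\beta/4)$-certified.*

*Proof.* See Appendix C. ∎

We fix the ratio of the two values of $\phi_u$ to be a small rational constant. Then Lemma 4 applies, $\beta=\Omega(1)$, and $K$ is a scalar multiple of a rational matrix.

### 3.3 Tags

Let $\ell$ be the power of two in $[\log_2V,\,2\log_2V)$, and set

$$q=\ell^{28},\qquad a=\ell^{26},\qquad t=112.$$

Fix disjoint sets $I_1,I_2\subset\mathbb F_q$ of size $a$. The *points* are the elements of $\mathcal Z=(I_1\cup I_2)\times\mathbb F_q$.

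A *row curve* is the graph of a monic polynomial of degree $t$. A *column curve* is the graph of a polynomial of degree less than $t$. Curves come in two types: a *long* curve has domain $I_1\cup I_2$, and a *short* curve has domain $I_1$ or $I_2$. On either side, the following hold for each type:

- There are at most $2q^t$ curves.
- Every point lies on exactly $q^{t-1}$ curves.
- Two distinct points lie on at most $q^{t-2}$ common curves.

In addition, a row curve and a column curve share at most $t$ points.

A *tag* is an $r$-tuple of curves. Fix a row type and a column type at each position $i\in[r]$, and define

$$G_i(A_i,A_i')=\frac{|A_i\cap A_i'|}{q^{t-1}},\qquad G=G_1\otimes\dots\otimes G_r.$$

Let $\kappa_i$ equal $\kappa_{\rm L}=1+(2a-1)/q$ if both types at position $i$ are long, and $\kappa_{\rm S}=1+(a-1)/q$ otherwise. Let $\kappa=\prod_i\kappa_i$.

For $z\in\mathcal Z^r$, the *star* of $z$ is the set of tags $A$ with $z_i\in A_i$ for all $i$. Let $e_z$ and $e'_z$ be the indicator vectors of the row star and the column star, scaled to unit norm.

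**Lemma 5.** *Let $r=O(\ell^6)$. The following hold uniformly over the choice of types.*

1. *$G=\sum_ze_ze_z'^T$ and $\|G\|_F^2=|\mathcal Z|^r\kappa$.*
2. *If $f$ and $g$ are supported on the stars of $z$, then $\big|f^TGg/\kappa-\langle f,e_z\rangle\langle g,e'_z\rangle\big|\le\|f\|\|g\|/q$.*
3. *To each $f\ge0$ one can assign restrictions $f^z$ to pairwise disjoint sets, with $f^z$ supported on the star of $z$. The assignment depends only on $f$ and the row types. Restrictions $g^z$ are assigned likewise. There is a matrix $R\ge0$ which vanishes on the support of $G$, has $\|R\|_F\le\ell^{O(1)}\|G\|_F$, and satisfies, for all $f,g\ge0$,*

$$f^TGg\le\sum_z(f^z)^TGg^z+O(\kappa/\ell)\,\|f\|\|g\|+f^TRg.$$

*Proof.* See Appendix D. ∎

By part 1, the types change the energy of $G$ while the latent variable $z$ stays the same. By part 3, a rank-one term which avoids the zeros of $G$ does essentially no better than a superposition of stars.

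### 3.4 The Base Matrix

Note that $\ln(\kappa_{\rm L}/\kappa_{\rm S})=\Theta(\ell^{-2})$. For each special pair $e$, let

$$a_e=\big\lfloor\ln\omega(e)/\ln(\kappa_{\rm L}/\kappa_{\rm S})\big\rfloor=O(\ell^3).$$

Take a field of size $\Theta(\ell^3)$ that has at least $\max_ea_e$ elements, and identify the plane over it with $[r]$. Assign distinct polynomials of degree less than $\ell$ to the $O(V)$ special pairs. Let $D_e\subset[r]$ consist of $a_e$ points on the graph of the polynomial assigned to $e$. Distinct sets $D_e$ share fewer than $\ell$ elements.

A row or column question uses the long type at position $i$ if $i\in D_e$ for some special pair $e$ in which it occurs on that side. Otherwise it uses the short type. Let $G_{uv}$, $R_{uv}$ and $\kappa_{uv}$ be the objects of Lemma 5 for the types of $u$ and $v$.

Each question occurs in $O(1)$ special pairs. The number of positions where both $u$ and $v$ are long is therefore $a_{(u,v)}+O(\ell)$ for a special pair, and $O(\ell)$ for any other pair. Hence

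$$\kappa_{uv}=(1+O(1/\ell))\,\kappa_{\rm S}^r\,\omega(u,v). \tag{6}$$

The base matrix is

$$B\big((x,A),(y,A')\big)=|\mathcal Z|^{-r}K(x,y)\,G_{uv}(A,A').$$

It has $2^{\ell^{O(1)}}$ entries.

**Proposition 2.** *Let $b=\|B\|_F$. Then $|\mathcal Z|^{-r}/4\le b^2\le1$, and the following hold for a constant $\gamma>0$.*

1. *If the formula is satisfiable, $B$ is a unit mixture.*
2. *Otherwise, $(B,P)$ is $(1-\gamma)b^2$-certified for some $P\ge0$ which vanishes on the support of $B$ and has $\|P\|_F\le\ell^{O(1)}b$.*

*Proof.* See Appendix E. ∎

## 4. Analysis

Throughout this section, $\delta\in(0,1)$ is fixed, $N$ is the number of entries of the output matrix, and $\Gamma=2^{(\log_2N)^{1-\delta}}$. Quasi-polynomial time means time $2^{(\log S)^{O(1)}}$ on inputs of length $S$.

### 4.1 Analysis in the NMF Setting

**Theorem 1.** *There is a deterministic quasi-polynomial time reduction which maps a 3SAT formula to a non-zero, non-negative rational matrix $X$ and an integer $n\le N$, such that:*

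1. *If the formula is satisfiable, some $W,H\ge0$ with $n$ atoms have $\mathrm{err}(X,WH)\le1/\Gamma$.*
2. *Otherwise, all $W,H\ge0$ with at most $\Gamma n$ atoms have $\mathrm{err}(X,WH)\ge1-1/\Gamma$.*

*Proof.* Replace the pair of Proposition 2 by its $j$-fold product, where $j$ is a constant with $(1-\gamma)^j\le1/200$, and keep the names $B$, $P$ and $b$. By Lemma 1, Proposition 1 applies in the unsatisfiable case, with $\Lambda,L\le\ell^{O(1)}$.

Let $s=\ell^{C_0}$ for a large integer $C_0$, and set

$$X=B^{\otimes s},\qquad n=\lceil2^{s/4}b^{-2s}\rceil.$$

A scalar multiple of $X$ is rational and is computable in time $2^{\ell^{O(1)}}$, as is $n$. Rescaling $X$ does not affect the statement. Also $n\le N$, because the original base matrix has at least $q^{tr}$ rows and satisfies $b^{-2}\le4q^{2r}$.

Let $\epsilon=2^{-(\log_2N)^{1-\delta/2}}$. We have $\log N\le s\,\ell^{O(1)}$, where the exponent does not depend on $C_0$. For $C_0$ large enough, both $2^{-s/4}$ and $e^{-s/(2L^2\Lambda^2)}$ are therefore at most $\epsilon$.

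In the satisfiable case, $X$ is a unit mixture. The average $Y$ of $n$ independent terms has $\mathbb E\|X-Y\|_F^2\le1/n\le\epsilon\|X\|_F^2$. Some realization therefore has error at most $\epsilon\le1/\Gamma$.

In the unsatisfiable case, we have $e^{-s/2}b^s\le2^{-s/4}/\sqrt n$. Proposition 1 gives

$$\langle X,Y\rangle\le\epsilon\|X\|_F\big(\|Y\|_F+\nu(Y)/\sqrt n\big)\qquad\text{for all }Y\ge0. \tag{7}$$

By (3) and (4), a factorization with at most $\Gamma n$ atoms has error at least $1-\epsilon^2(1+\sqrt\Gamma)^2\ge1-1/\Gamma$. ∎

### 4.2 Analysis in the S-NMF and S-NMF-W Settings

Problem (2) contains (1) as the case $k=n$. The next theorem covers the opposite regime, which is the one considered in [1].

**Theorem 2.** *Fix an integer $C\ge2$. There is a deterministic quasi-polynomial time reduction which maps a 3SAT formula to a non-zero rational matrix $X\in\mathbb R_+^{d\times m}$ and integers $n\ge d^C$ and $k\le d^{1/C}$, such that:*

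1. *If the formula is satisfiable, some $W,H\ge0$ with $n$ atoms, $\|H\|_0\le k$ and $\|W\|_0\le d^{1/C}$ have $\mathrm{err}(X,WH)\le1/\Gamma$.*
2. *Otherwise, all $W,H\ge0$ with at most $\Gamma n$ atoms and $\|H\|_0\le\Gamma k$ have $\mathrm{err}(X,WH)\ge1-1/\Gamma$.*

*Here $\|\cdot\|_0$ is the largest number of non-zero entries in a column.*

*Proof.* See Appendix F. ∎

**Corollary 1.** *Suppose that NP is not contained in quasi-polynomial time. Consider instances of NMF, S-NMF or S-NMF-W which have a feasible solution of error at most $1/\Gamma$. No quasi-polynomial time algorithm achieves error below $1-1/\Gamma$ on all such instances, even if it may exceed the dictionary size and the sparsity levels by the factor $\Gamma$.*

*Proof.* Run the algorithm on the instances of Theorem 1 or 2 and check its output. This decides 3SAT in quasi-polynomial time. ∎

The same holds for randomized algorithms under the corresponding randomized assumption. In particular, it covers the update rules of [1, 2] with any efficiently computable prior and initialization, run for quasi-polynomially many iterations.

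## 5. Conclusion

We showed that a nearly perfect non-negative factorization can exist while it is hard to explain any constant fraction of the data. Sparse codes, sparse atoms and an almost polynomial surplus of atoms do not remove this difficulty. Comparable guarantees of fit for NMF algorithms must therefore rely on assumptions about the data. Two questions remain open: whether $\mathrm P\ne\mathrm{NP}$ alone gives a constant gap, and whether a polynomial surplus of atoms makes the problem tractable.

## Appendix A. Proofs of Lemmas 1 and 2 and Proposition 1

**Lemma 1.** View $f$ and $g$ as matrices whose rows correspond to the first factor. Set $U=fM_2$, $U'=fP_2$, $T=M_1g$ and $T'=P_1g$. The bilinear forms of the product pair are $\langle U,T\rangle$ and $\langle U',T\rangle+\langle U,T'\rangle$. Element-wise,

$$U\odot T\le(U-U')_+\odot(T-T')_++U'\odot T+U\odot T'.$$

The certificates give $\|(U-U')_+\|_F\le\lambda_2\|f\|_F$ and $\|(T-T')_+\|_F\le\lambda_1\|g\|_F$. Sum the entries and apply the Cauchy–Schwarz inequality. ∎

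**Lemma 2.** Consider two properties of a pair $(M,P)$:

- $\mathsf S(\lambda,L)$: $\|Mg\odot\exp(-L\,Pg/Mg)\|\le\lambda\|g\|$ for all $g\ge0$, and the same holds for the transposed pair. Operations are element-wise, and entries with $Mg=0$ count as zero.
- $\mathsf W(\lambda,L)$: $f^TMg\,\exp(-L\,f^TPg/f^TMg)\le\lambda\|f\|\|g\|$ for all $f,g\ge0$ with $f^TMg>0$.

*(i) The given pair has $\mathsf S(3\lambda,L_0)$, with $L_0=2\ln(\Lambda/\lambda)$.* On the entries where $Pg\le Mg/2$, we have $Mg\le2(Mg-Pg)_+$. On the other entries, the exponential factor is at most $\lambda/\Lambda$.

*(ii) If a pair has $\mathsf S(\lambda,L)$, its square has $\mathsf W(\lambda^2,L)$.* In the notation above, the Cauchy–Schwarz inequality bounds the sum of the entries of $U\odot T\odot e^{-L(U'/U+T'/T)}$ by $\lambda^2\|f\|\|g\|$. Now apply Jensen's inequality with weights proportional to $U\odot T$.

*(iii) For $0<\eta\le1/2$, $\mathsf W(\lambda,L)$ implies $\mathsf S(e\lambda/\sqrt\eta,\,(1+\eta)L)$.* Let $f_j$ be the restriction of $Mg$ to the entries where $j\le L\,Pg/Mg<j+1$. Applying $\mathsf W$ to $(f_j,g)$ gives $\|f_j\|\le\lambda e^{j+1}\|g\|$. Hence

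$$\sum_{j\ge0}e^{-2(1+\eta)j}\|f_j\|^2\le\frac{e^2\lambda^2\|g\|^2}{1-e^{-2\eta}}\le\frac{e^2\lambda^2\|g\|^2}{\eta}.$$

Starting from (i), alternate (ii) and (iii), using $\eta=2^{-j}$ in round $j\ge1$. The second parameter stays at most $eL_0\le6\ln(\Lambda/\lambda)$. The first obeys $\lambda_j=e2^{j/2}\lambda_{j-1}^2$, so that

$$2^{-j}\ln\lambda_j\le\ln(3\lambda)+1+\ln2\le\ln(17\lambda).$$

The property $\mathsf W$ obtained in round $\log_2s$ implies the claim. ∎

**Proposition 1.** If $\nu(Y)>e^{s/2}b^{-s}\|Y\|_F$, the claim follows from the Cauchy–Schwarz inequality. We may therefore assume that $\|Y\|_F=1$, $\nu(Y)\le e^{s/2}b^{-s}$ and $\langle X,Y\rangle>0$.

For $\theta\in[0,1]$, let $B_\theta=B+\theta P$ and $F(\theta)=\langle B_\theta^{\otimes s},Y\rangle$. The pair $(B_\theta,2P)$ is $(b^2/200)$-certified, and $\|B_\theta\|\le2\Lambda b$. The penalty matrix of its $s$-fold product is twice the derivative of $B_\theta^{\otimes s}$ in $\theta$.

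Apply Lemma 2 to each term of a decomposition of $Y$, sum, and use Jensen's inequality. This gives

$$F\,e^{-LF'/F}\le(17b^2/200)^s\,\nu(Y).$$

For $\varphi=\ln(F/b^s)$, it follows that $\varphi-L\varphi'\le-1.9s$.

It suffices to show that $\varphi(0)\le-s/(2L^2\Lambda^2)$. This is clear if $\varphi(0)<-0.9s$. Otherwise, since $\varphi$ is non-decreasing, $\varphi'\ge s/L$ on $[0,1]$. Because $B$ and $P$ have disjoint supports, we also have $\varphi(\theta)\le s\ln(\|B_\theta\|_F/b)\le s\theta^2\Lambda^2/2$. Thus

$$\varphi(0)\le s\theta^2\Lambda^2/2-s\theta/L.$$

Taking $\theta=1/(L\Lambda^2)$ completes the proof. ∎

## Appendix B. Proof of Lemma 3

We use the PCP theorem in the following form [16, 17]. A 3SAT formula can be mapped in polynomial time to a 3CNF formula in which each variable occurs $O(1)$ times. Satisfiable formulas remain satisfiable. For unsatisfiable formulas, every assignment violates a constant fraction of the new clauses.

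Regard the variables $\xi_i$ as elements of $\mathbb F_5$, with negation $1-\xi_i$. Require the sum of the literals of each clause to be non-zero. Also require $\xi_i-2$, $\xi_i-3$ and $\xi_i-4$ to be non-zero. Every requirement has the form $L_e(\xi)+b_e\ne0$, where $L_e$ is linear in at most three variables. A constant gap is preserved, because rounding a non-Boolean variable affects $O(1)$ clauses.

Introduce symbols $\xi_i',\xi_i''\in\mathbb F_5$ for each variable, and $\rho_e,\zeta_e,p_e,p'_e\in\mathbb F_5$ for each requirement. Impose three tests:

$$p_e=\rho_eL_e(\xi')+\zeta_e,\qquad p'_e=\rho_e\big(L_e(\xi'')+b_e\big)-\zeta_e,\qquad p_e+p'_e\ne0.$$

The first two tests also require $\rho_e\ne0$. Together, the tests imply that $\xi'+\xi''$ meets requirement $e$. A constant gap is thus preserved again.

Given a solution $\xi$, draw $\xi'$ and all $\zeta_e$ uniformly, and draw all $\rho_e$ uniformly from $\mathbb F_5\setminus\{0\}$, independently. Set $\xi''=\xi-\xi'$, and define $p_e$ and $p'_e$ by the first two tests. The symbols read by any one test are then uniform on its accepting set. For the third test, this holds because $p_e+p'_e$ is uniform on $\mathbb F_5\setminus\{0\}$, while $\zeta_e$ makes $p_e$ uniform and independent of this sum.

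Finally, write each symbol with three bits, and write each bit as the exclusive-or of three *shares*, drawn uniformly subject to that constraint. The shares are the Boolean variables. Each test becomes a check which reads all shares of its symbols, and $\Sigma_c$ lists the encodings of its accepting set. For soundness, invalid encodings are decoded arbitrarily.

Any two shares are uniform and independent. A share outside $c$ belongs to a bit of which $c$ reads no share, so it is independent of $\sigma|_c$. ∎

## Appendix C. Proof of Lemma 4

The contributions to $\langle K,M\rangle$ are as follows.

| Question pairs | Contribution |
|---|---|
| distinct variables | $(1-\beta)(1-1/V)/2$ |
| equal variables | $(1-\beta)/2$ |
| a check $c$ and all $v\notin c$ | $\beta(1-\lvert c\rvert/V)/(Q_c\lvert\mathcal C\rvert)$ |
| a check $c$ and all $v\in c$ | $\beta(1-1/Q_c)/\lvert\mathcal C\rvert$ |

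They sum to $1-O(1/V)$. All row and column sums of $M$ and $P_0$ are $O(1)$, which bounds the operator norms.

For the certificate, write a vector $g\ge0$ as $(g_0,g_1)$, with $g_j(v)=g(v,j)$. Use the norm $(\mathbb E_v[g_0^2+g_1^2])^{1/2}$, where $v$ is uniform, and suppose that $g$ has norm 1. Let $S=g_0+g_1$ and $\bar S=\mathbb E_vS$. The definitions give

$$\|((M-P_0)g)_+\|^2/V\le(1-\beta)F_1+\beta F_2,$$

where

$$F_1=\mathbb E_v\sum_{j}\Big(\frac{\bar S+g_j}2-g_{1-j}\Big)_+^2,$$

$$F_2=\mathbb E_c\sum_{\alpha\in\Sigma_c}\Big(\sum_{v\notin c}\frac{S(v)}{Q_cV}+\frac{Q_c-1}{Q_c|c|}\sum_{v\in c}g_{\alpha_v}(v)-\sum_{v\in c}g_{1-\alpha_v}(v)\Big)_+^2.$$

Let $D=|g_0-g_1|$ and $h=\min(g_0,g_1)$. The larger summand of $F_1$ is $(\bar S+D-h)_+^2/4$, which is at most $\big((\bar S+D)^2-\min(\bar S,h)^2\big)/4$. The smaller summand is at most $(\bar S-D)^2/4$. Since $\mathbb E[S^2+D^2]=2$,

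$$F_1\le1-\tfrac12\mathrm{Var}(S)-\tfrac14\mathbb E\min(\bar S,h)^2.$$

Suppose that $F_1\ge1-\eta$. Since $h\le\min(\bar S,h)+|S-\bar S|$, both $h$ and $S-\bar S$ have norm $O(\sqrt\eta)$. Let $\sigma$ select the larger of $g_0$ and $g_1$ at each variable, and let $g_\sigma$ be the indicator of its literals. Then $g$ is within $O(\sqrt\eta)$ of $\bar Sg_\sigma$. As $g$ and $g_\sigma$ both have norm 1, $g$ is also within $O(\sqrt\eta)$ of $g_\sigma$.

At $g_\sigma$, a summand of $F_2$ is at most 1 if $\alpha=\sigma|_c$, and is zero otherwise. Hence $F_2(g_\sigma)\le1-\gamma_0$. The function $\sqrt{F_2}$ is $O(1)$-Lipschitz and does not involve $\beta$. So there is a constant $\eta_0>0$, independent of $\beta$, such that $F_1\ge1-\eta_0$ implies $F_2\le1-\gamma_0/2$.

In that case, $(1-\beta)F_1+\beta F_2\le1-\gamma_0\beta/2$. If instead $F_1<1-\eta_0$, the same bound holds for small $\beta$, because $F_2=O(1)$. Taking square roots gives the certificate. ∎

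## Appendix D. Proof of Lemma 5

**Parts 1 and 2.** The formula $G=\sum_ze_ze_z'^T$ holds by definition. Consider one position and one point $z=(x_0,y_0)$. Every row curve and column curve through $z$ have the same common domain $I'$. It has size $2a$ if both types are long, and size $a$ otherwise. If $p$ and $p'$ are their polynomials, then

$$|A\cap A'|=1+\frac{|I'|-1}q+\frac1q\sum_{x\in I'\setminus\{x_0\}}\ \sum_{\chi\ne1}\chi(p(x))\overline{\chi(p'(x))},$$

where $\chi$ ranges over the additive characters of $\mathbb F_q$.

On each star, the functions $\chi(p(x))$ are orthonormal with respect to the uniform distribution and are orthogonal to the constants. This follows from the 3-wise independence of the values of a random polynomial. The block of $G_i$ on the two stars thus has the singular pair $(e_z,e'_z)$ with value $\kappa_i$, and its other singular values are at most $1/q$.

Taking Kronecker products gives part 2, since every $\kappa_i\ge1$. It also gives $\|G\|_F^2=\sum_ze_z^TGe'_z=|\mathcal Z|^r\kappa$.

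**Part 3.** Steps 1–3 concern a single position. Each holds with rows and columns interchanged.

*Step 1.* Call a point *popular* for a non-empty family $\mathcal A'$ of column curves if it lies on at least a $1/(2t)$ fraction of them. We claim that at most $q^{t-3}$ row curves meet every member of $\mathcal A'$ and contain no popular point.

Let $h(z)$ be the fraction of $\mathcal A'$ passing through $z$, so that $\sum_zh(z)\le2a$. Call $z$ heavy if $h(z)>1/\ell$, and light otherwise. Consider the graph over $I_1\cup I_2$ of a random row polynomial. Its values are uniform and $t$-wise independent.

There are at most $2a\ell$ heavy points. The graph contains $t$ or more of them with probability at most $(2a\ell/q)^t=(2/\ell)^t$.

Let $S$ be the sum of $h$ over the light points of the graph. Its summands lie in $[0,1/\ell]$, and $\mathbb ES\le2/\ell^2$. When $S^t$ is expanded, each successive factor either repeats an earlier index or is independent of the earlier factors. Therefore

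$$\mathbb ES^t\le\prod_{j<t}(\mathbb ES+j/\ell)=O(\ell^{-t}),$$

and $\Pr[S\ge1/2]=O(\ell^{-t})$.

Since $\ell^t=q^4$, these two events account for $O(q^{t-4})$ curves. Any other curve $A$ without a popular point has $\sum_{z\in A}h(z)<1/2+t/(2t)=1$, so it misses some member of $\mathcal A'$. This proves the claim.

*Step 2.* Let $z(\mathcal A)$ be a point lying on the most members of the family $\mathcal A$, with ties broken by a fixed order. A pair of curves $(A,A')$ is *good* for $(\mathcal A,\mathcal A')$ if $z(\mathcal A)=z(\mathcal A')\in A\cap A'$, and is *bad* otherwise. We claim that if every member of $\mathcal A$ meets every member of $\mathcal A'$, then $\mathcal A\times\mathcal A'$ has at most $q^{2t-5/2}$ bad pairs.

Assume that $|\mathcal A||\mathcal A'|>q^{2t-5/2}$. Each family then has more than $q^{t-3}$ members, so each has a popular point by Step 1. Consequently, each has at most $2tq^{t-1}$ members, and hence each has $\Omega(q^{t-3/2})$ members.

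Let $z=z(\mathcal A')$. The members of $\mathcal A'$ through $z$ form a family of size $\Omega(q^{t-3/2})$. Any other point lies on at most $q^{t-2}$ of them, so $z$ is the only popular point of this family. By Step 1, all but $q^{t-3}$ members of $\mathcal A$ contain $z$.

Any other point lies on at most $q^{t-2}+q^{t-3}$ members of $\mathcal A$, so $z(\mathcal A)=z$. By symmetry, all but $q^{t-3}$ members of $\mathcal A'$ contain $z$. There are thus at most $4q^{2t-3}$ bad pairs, which proves the claim.

*Step 3.* For $f\ge0$, let $\mathcal A(f)=\{A:f(A)>q^{-t}\|f\|\}$ and $z(f)=z(\mathcal A(f))$, and make the same definitions for $g$. Let $E_i$ be the indicator matrix of the disjoint pairs of curves. We claim that, for some $\eta=O(q^{-1/4})$,

$$\sum_{(A,A')\text{ bad}}f(A)G_i(A,A')g(A')\le\eta\|f\|\|g\|+q^{2t+2}f^TE_ig, \tag{8}$$

where "bad" refers to $(\mathcal A(f),\mathcal A(g))$.

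The entries of $G_i$ are at most $tq^{1-t}$, so $\|G_i\|\le2tq\le q^2$. If $\mathcal A(f)\times\mathcal A(g)$ contains a disjoint pair, then $f^TE_ig\ge q^{-2t}\|f\|\|g\|$, and (8) follows.

Otherwise, by Step 2, the bad entries of $G_i$ within $\mathcal A(f)\times\mathcal A(g)$ have Frobenius norm at most $tq^{-1/4}$. The parts of $f$ and $g$ outside these families have relative norm $O(q^{-t/2})$, and contribute $O(q^{2-t/2})\|f\|\|g\|$. This proves (8).

The good pairs lie in a single star block, whose norm is $\kappa_i$. Hence $(G_i,q^{2t+2}E_i)$ is $(\kappa_i+\eta)$-certified.

*Step 4.* Now consider all $r$ positions. For a row tag $A$, let $z_i(A)$ be the point that Step 3 assigns to the slice of $f$ obtained by varying only position $i$ of $A$. Let $f^z$ be the restriction of $f$ to the tags with $z_i(A)=z_i\in A_i$ for all $i$. Define $g^z$ in the same way. The pairs of tags which are good at every position contribute exactly $\sum_z(f^z)^TGg^z$.

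Let $G_{-i}$ be the Kronecker product with position $i$ omitted. Let $\bar f$ and $\bar g$ be the vectors of Euclidean norms of the slices at position $i$. By (8), the pairs which are bad at position $i$ contribute at most

$$\eta\,\bar f^TG_{-i}\bar g+q^{2t+2}f^T(E_i\otimes G_{-i})g.$$

We have $\|\bar f\|=\|f\|$ and $\|\bar g\|=\|g\|$, and the norm of a slice is at most the sum of its entries. Let $J_i$ be the all-ones matrix at position $i$. Lemma 1 and Step 3 give

$$\bar f^TG_{-i}\bar g\le(1+\eta)^r\kappa\|f\|\|g\|+q^{2t+2}\sum_{j\ne i}f^T(J_i\otimes E_j\otimes G_{-i,-j})g.$$

Since $r\eta=O(\ell^6\ell^{-7})=O(1/\ell)$, summing over $i$ proves the inequality in part 3, with

$$R=q^{2t+2}\Big(\sum_iE_i\otimes G_{-i}+\sum_{i\ne j}J_i\otimes E_j\otimes G_{-i,-j}\Big).$$

Every term has a factor $E$, so it vanishes on the support of $G$. Finally, $\|E_i\|_F\le\|J_i\|_F\le2q^t$ and $\|G_i\|_F\ge1$. Therefore $\|R\|_F\le4r^2q^{4t+2}\|G\|_F=\ell^{O(1)}\|G\|_F$. ∎

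## Appendix E. Proof of Proposition 2

By part 1 of Lemma 5, equation (6) and Lemma 4,

$$b^2=|\mathcal Z|^{-r}\sum_{x,y}K(x,y)^2\kappa_{uv}=\big(\tfrac12+o(1)\big)\big(\kappa_{\rm S}/|\mathcal Z|\big)^r.$$

This gives the bounds on $b$.

In the satisfiable case, write $K=\mathbb E[fg^T]$ as a unit mixture, and draw $z\in\mathcal Z^r$ uniformly and independently. Form the vectors with entries $f(x)e_z(A)$ and $g(y)e'_z(A')$, using the types of the respective questions. They have unit norm, and their expected outer product is $B$.

Now suppose that the formula is unsatisfiable. Let $\hat G_{uv}=G_{uv}/\kappa_{uv}$ and $\hat R_{uv}=R_{uv}/\kappa_{uv}$. Define block matrices by

$$\hat B_{xy}=M(x,y)\hat G_{uv},\qquad \hat P_{xy}=P_0(x,y)\hat G_{uv}+M(x,y)\hat R_{uv}.$$

Their supports are disjoint, and $B=(1+o(1))b^2\hat B$ uniformly over the entries.

Let $f,g\ge0$ have blocks $f_x$ and $g_y$. Apply part 3 of Lemma 5 to every pair of blocks. The restrictions $f_x^z$ do not depend on $y$, and the $g_y^z$ do not depend on $x$. Since $\|M\|=O(1)$,

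$$f^T\hat Bg\le\sum_z\sum_{x,y}M(x,y)(f_x^z)^T\hat G_{uv}g_y^z+o(1)\|f\|\|g\|+\sum_{x,y}M(x,y)f_x^T\hat R_{uv}g_y. \tag{9}$$

Fix $z$, and let $f^z$ and $g^z$ have blocks $f^z_x$ and $g^z_y$. Apply Lemma 4 to the non-negative vectors $(\langle f_x^z,e_z\rangle)_x$ and $(\langle g_y^z,e'_z\rangle)_y$. Together with part 2 of Lemma 5, this gives

$$\sum_{x,y}(M-P_0)(x,y)\,(f_x^z)^T\hat G_{uv}g_y^z\le\big(1-\gamma_0\beta/4+O(1/q)\big)\|f^z\|\|g^z\|.$$

Because the restrictions are disjoint, we have $\sum_z\|f^z\|\|g^z\|\le\|f\|\|g\|$ and $\sum_z(f_x^z)^T\hat G_{uv}g_y^z\le f_x^T\hat G_{uv}g_y$. Substituting into (9) shows that $(\hat B,\hat P)$ is $(1-\gamma_0\beta/4+o(1))$-certified. Hence $(B,2b^2\hat P)$ is $(1-\gamma)b^2$-certified for a constant $\gamma>0$.

It remains to bound the penalty. Up to a factor $1+o(1)$, the quantity $\|\hat G_{uv}\|_F^2$ is proportional to $1/\omega(u,v)$. Moreover,

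$$\sum_{x,y}M^2/\omega=2\langle K,M\rangle=2-o(1),\qquad\sum_{x,y}P_0^2/\omega=O(1).$$

The second bound holds because $P_0$ has $O(V)$ non-zero entries, each of size $O(1)$ and each with $\omega=\Theta(V)$. With the bound on $R_{uv}$, we obtain $\|\hat P\|_F\le\ell^{O(1)}\|\hat B\|_F$. ∎

## Appendix F. Proof of Theorem 2

Let $X_0\in\mathbb R_+^{d_0\times m_0}$, $n_0$, $N_0=d_0m_0$ and $\epsilon$ be as in the proof of Theorem 1. Repeat each row of $X_0$ exactly $D=N_0^{16}$ times and divide by $\sqrt D$. Call the result $\tilde X$, and let $\tilde d=Dd_0$.

Take a power of two $p\in[\tilde d^{\,C},2\tilde d^{\,C}]$, and regard $[\tilde d]$ as a subset of $\mathbb F_p$. The rows of $X$ are indexed by $[\tilde d]\times\mathbb F_p$. For each of the $T=p^{2C}$ polynomials $\pi$ of degree less than $2C$, the matrix $X$ has a block of $m_0$ columns. This block equals $\tilde X$ on the rows $U_\pi=\{(i,\pi(i))\}$ and is zero elsewhere. Distinct sets $U_\pi$ share fewer than $2C$ rows.

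Set $n=Tn_0$ and $k=n_0$. Then $n\ge d^C$, $k\le\tilde d\le d^{1/C}$ and $N=N_0^{O(1)}$. For large instances, $\Gamma^3\le1/\epsilon\le N_0$. In the satisfiable case, factoring each block separately proves part 1.

In the unsatisfiable case, let $Y=WH$ be as in part 2, and normalize the atoms to unit norm. Then $\|H\|_F\le\|Y\|_F$. Each column of $H$ has at most $\Gamma k\le N_0^2$ non-zero entries.

For an atom $w$, let $w'$ retain the entries of $w$ that are at most $N_0^{-5}$. Call $\pi$ *active* for $w$ if $\|w'|_{U_\pi}\|>N_0^{-2}$. By inclusion–exclusion, any $j$ polynomials satisfy

$$\sum\|w'|_{U_\pi}\|^2\le1+2Cj^2N_0^{-10}.$$

Taking $j=2N_0^4$ shows that fewer than $2N_0^4$ polynomials are active. The same inequality then gives

$$\sum_{\pi\text{ active}}\|w'|_{U_\pi}\|^2\le2. \tag{10}$$

Let $x$ be a column of $X$ in block $\pi$. Its entries are at most $N_0^{-8}\|x\|$, and $\|w-w'\|_1\le N_0^5$. Hence $\langle x,w-w'\rangle\le N_0^{-3}\|x\|$. If $\pi$ is not active for $w$, then also $\langle x,w'\rangle\le N_0^{-2}\|x\|$. The total contribution of these terms to $\langle X,Y\rangle$ is at most

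$$2N_0^{-2}\sum_j\|X_{(:,j)}\|\,\|H_{(:,j)}\|_1\le2N_0^{-1}\|X\|_F\|Y\|_F.$$

In block $\pi$, collect the remaining terms, which are the active pieces $w'|_{U_\pi}$ with their coefficients. Sum the $D$ copies of each row and divide by $\sqrt D$, obtaining a matrix $Y_\pi$ of the size of $X_0$. This operation is a non-negative contraction, and the collected terms contribute $\langle X_0,Y_\pi\rangle$. We have $\sum_\pi\|Y_\pi\|_F^2\le\|Y\|_F^2$. By (10) and the Cauchy–Schwarz inequality,

$$\sum_\pi\nu(Y_\pi)\le\sqrt2\sum_i\|H_{(i,:)}\|\le\sqrt{2\Gamma Tn_0}\,\|Y\|_F.$$

Apply (7) to each $Y_\pi$, and use $\|X\|_F=\sqrt T\|X_0\|_F$. This yields

$$\langle X,Y\rangle\le\big(2/N_0+\epsilon(1+\sqrt{2\Gamma})\big)\|X\|_F\|Y\|_F\le\Gamma^{-1/2}\|X\|_F\|Y\|_F.$$

Part 2 now follows from (3). ∎
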